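# Instability and Repair of Accelerated Backpressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated backpressure (ABP) algorithm of Zargham, Ribeiro and Jadbabaie routes packets by prices that follow approximate Newton steps. We ask for which gain matrices bounded prices imply bounded queues. This happens exactly when every row of the inverse gain is a subgradient of a convex function. With quadratic link costs, no Newton-type gain has this property on any network. In particular, ABP is unstable under periodic arrivals whose mean is arbitrarily close to any admissible rate. It is also unstable under suitable i.i.d. arrivals whenever a destination lies on a cycle of two-way links, which contradicts its published stability guarantee. One local correction term restores throughput optimality. On networks of bounded degree it also improves the local convergence factor from $1-\theta$ to $1-\Omega(\sqrt\theta)$.

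## I. Introduction

This paper studies two state variables of a packet network: the queues, which count waiting packets, and the prices, or dual variables, from which routes are computed. In the backpressure (BP) algorithm [2] and its soft version [3] the two coincide. One stability proof covers both, and it shows that these algorithms support every arrival rate in the interior of the capacity region [4].

BP learns routes slowly because it is a first order method. The ABP algorithm [1] multiplies the dual gradient by a matrix gain, the accelerated dual descent (ADD-$N$) approximation [5] of the inverse Hessian. Prices and queues then become different objects. Corollary 1 of [1] asserts that stable prices still imply stable queues, and the algorithm has since been cited as stabilizing [6]. However, bounded prices only control a weighted sum of gradients, and the weights depend on the prices. Which gains make the implication true, and can any of them exploit curvature?

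The closest earlier results concern other settings. Constant weightings of the physical queues are studied in [7]. For gradient and mirror descent with a constant step, bounded iterates force the average gradient to vanish [8]. A variable metric corresponds to mirror descent only if it is a Hessian [9], and nonzero circulation lets a cyclic adversary force linear regret [10], [11]. Our periodic inputs use the same device. Adaptive step sizes are also known to bias stochastic descent [12]. Queue stability is a one-sided requirement, and it leads to a convexity condition that excludes even exact Hessian metrics. Fast methods with additional state, such as proximal [6], [13], primal-dual second order [14] and momentum [15], [16] algorithms, lie outside the class that we rule out.

Section II reviews the model and ABP. Section III characterizes the gains that keep queues bounded, shows that Newton-type gains are not among them, and treats i.i.d. arrivals. Section IV presents the corrected algorithm. Section V computes the loss of throughput on a single link.

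The main contribution is that the obstruction is universal. It occurs on every network, at every load and for every step size, and a more accurate Hessian inverse does not remove it. Curvature can be used safely once the physical queue is fed back into the price update.

## II. Preliminaries

Consider a network $\mathcal G=(\mathcal V,\mathcal E)$ with capacities $C_{ij}>0$ and flows $k$ with destinations $o_k$. Each destination is reachable from every node. There is one queue for each pair $(i,k)$ with $i\ne o_k$, and we number the queues $1,\dots,n$ when convenient. Inequalities between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order.

Let $\mathcal R$ be the polytope of rates $r_{ij}^k\ge0$, $i\neq o_k$, with $\sum_k r_{ij}^k\le C_{ij}$. Let $Ar$ be the vector of net outflows, with entries $\sum_j (r_{ij}^k-r_{ji}^k)$, and put $\mathcal S=A\mathcal R$. A rate $a\ge0$ is *admissible* if $a<b$ for some $b\in\mathcal S$. Decomposing flows into paths and cycles shows that $0\le a\le b\in\mathcal S$ implies $a\in\mathcal S$. A positive admissible rate is therefore interior to $\mathcal S$.

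### A. Prices and queues

Let $f(r)=\sum f_{ij}^k(r_{ij}^k)$ be continuous and strongly concave, and define

$$h(\lambda)=\max_{r\in\mathcal R}\; f(r)+\lambda^\top Ar .$$

The maximizer $r(\lambda)$ is the soft backpressure routing. The service vector $s(\lambda)=Ar(\lambda)=\nabla h(\lambda)$ is bounded and continuous. Write $s(t)=s(\lambda(t))$. Given arrivals $a(t)\ge0$, queues and prices evolve as in [1]:

$$q(t+1)=[\,q(t)+a(t)-s(t)\,]^+, \tag{1}$$

$$\lambda(t+1)=\lambda(t)+M(\lambda(t))\,\big(a(t)-s(t)\big). \tag{2}$$

A *gain* is any matrix function $M$ whose inverse $W=M^{-1}$ exists and is locally bounded. Continuity is not assumed. The prices at which every queue is served form the open set

$$\Omega=\{\lambda: s(\lambda)>0\}.$$

**Proposition 1.** *The set $\Omega$ is connected, and every positive admissible rate equals $s(\lambda)$ for some $\lambda\in\Omega$.*

*Proof.* The set $F(a)=\{\lambda:s(\lambda)=a\}$ is convex, because it consists of the minimizers of $h_a(\lambda)=h(\lambda)-a^\top\lambda$. If $a$ is interior to $\mathcal S$, then $h_a$ is coercive and $F(a)$ is nonempty.

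Fix a positive admissible $a^0$ and any $\lambda\in\Omega$. Put $a^1=s(\lambda)$ and $a^\tau=(1-\tau)a^0+\tau a^1$. For $\tau<1$ this rate is positive and admissible. So for each $\tau\in[0,1]$ the set $F(a^\tau)$ is nonempty and lies in one component $V_\tau$ of $\Omega$.

If $\tau<1$ and $\mu\in F(a^\tau)$, then $h_{a^\tau}(\mu)\le h_{a^\tau}(\lambda)$ and $h_{a^1}(\mu)\ge h_{a^1}(\lambda)$. Hence $h_{a^0}(\mu)\le h_{a^0}(\lambda)$, and all such $\mu$ lie in one compact set. If $\tau_m\to\tau$ with $\tau_m<1$, points chosen from $F(a^{\tau_m})$ therefore have a limit point in $F(a^\tau)$. Components are open, so $V_\tau$ is locally constant in $\tau$. Thus $\lambda\in V_1=V_0$. ∎

### B. Accelerated backpressure

The *quadratic costs* used in [1] are $f_{ij}^k(r)=-r^2/2+\beta_{ij}^k r$, where $\beta_{ij}^k=\beta\ge0$ if $j=o_k$ and $\beta_{ij}^k=0$ otherwise. For these costs $s$ is piecewise affine. The Hessian $H=\nabla^2h$ is locally constant off finitely many hyperplanes, which we call *walls*.

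Link $(i,j)$ contributes the block $\left[\begin{smallmatrix}K&-K\\-K&K\end{smallmatrix}\right]$ to $H$, with the rows and columns of destinations deleted. Here $K$ is the orthogonal projector onto the coordinates of the flows with positive rate on the link. If the capacity constraint has a positive multiplier, $K$ projects onto the zero-sum vectors in those coordinates instead. As in [1], this formula also defines $H$ on the walls.

Let $D$ be the block diagonal part of $H$, with one block per node, and set

$$\bar D=D+I,\qquad \bar B=\bar D-H,\qquad P=\bar D^{-1}\bar B,\qquad M_N=\sum_{\tau=0}^N P^\tau\bar D^{-1}.$$

The ADD-$N$ gain with step $\epsilon>0$ is $\epsilon M_N$. ABP is the case $N=1$.

Let $d$ be the largest number of links entering or leaving a node. The block structure gives $0\preceq H\preceq2D\preceq 2dI$, so the eigenvalues $\omega$ of $P$ lie in $[-1+\frac2{d+1},1]$. The sum $g(\omega)=\sum_{\tau=0}^N\omega^\tau$ lies between $\min(1,1+\omega)$ and $N+1$. It follows that $M_N$ is symmetric with

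$$\tfrac{2}{(d+1)^2}I\preceq M_N\preceq (N+1)I,\qquad M_NH=I-P^{N+1}. \tag{3}$$

## III. Stability Analysis

We call a gain *faithful* on an open set $U$ if the queues are bounded along every trajectory of (1)–(2) whose prices stay in a compact subset of $U$.

### A. Faithful gains

**Proposition 2.** *Let $U\subseteq\Omega$ be open and convex. A gain is faithful on $U$ if and only if there are convex functions $\Phi_1,\dots,\Phi_n$ on $U$ such that the $i$th row of $W(\lambda)$ is a subgradient of $\Phi_i$ at every $\lambda\in U$.*

*Suppose this condition fails. Fix any initial price in $\Omega$, any positive admissible rate $a^0$, and any $\eta>0$. Then there are periodic nonnegative arrivals, with mean within $\eta$ of $a^0$, under which the prices are periodic and some queue grows linearly.*

*Proof.* Equation (2) can be rewritten as

$$a(t)-s(t)=W(\lambda(t))\,\big(\lambda(t+1)-\lambda(t)\big). \tag{4}$$

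If the functions $\Phi_i$ exist, the $i$th entry of (4) is at most $\Phi_i(\lambda(t+1))-\Phi_i(\lambda(t))$. Unrolling (1) gives

$$q_i(T)\le q_i(0)+\max_{\tau\le T}\big[\Phi_i(\lambda(T))-\Phi_i(\lambda(\tau))\big].$$

This is bounded when the prices stay in a compact subset of $U$.

For the converse, let $w^\top$ be a row of $W$, say the $i$th, for which no $\Phi_i$ exists. Define the *leak* of a path $x_0,\dots,x_m$ as $\sum_j w(x_j)^\top(x_{j+1}-x_j)$. By Rockafellar's theorem [17, Thm. 24.8], a map whose leak is nonpositive on every cycle is a selection of the subdifferential of a convex function. Hence some cycle in $U$ has positive leak.

By (4), a step from $x$ to $x'$ is produced by the arrival vector $s(x)+W(x)(x'-x)$. On a compact subset of $\Omega$ this vector is nonnegative for all sufficiently short steps. Divide each edge of the cycle into equal steps that are this short.

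If two consecutive points $x,x'$ satisfy $(w(x')-w(x))^\top(x'-x)<0$, then the cycle $x,x',x$ has positive leak. Otherwise the leak per step is nondecreasing along each edge, so subdivision has not reduced the total. In both cases we obtain a cycle of positive leak that nonnegative arrivals can produce.

By Proposition 1, there is a closed tour of short steps in $\Omega$ that starts at the initial price, visits this cycle, and visits a point $\lambda^0$ with $s(\lambda^0)=a^0$. Insert enough repetitions of the cycle to make the leak of the tour positive. Then insert a long pause at $\lambda^0$. During the pause the arrivals equal $a^0$ and the leak is zero, so the mean arrival rate can be brought within $\eta$ of $a^0$. Repeat the tour forever. By (1) and (4), $q_i$ grows at least as fast as the accumulated leak.

Repeating the cycle alone shows that the gain is not faithful on $U$. ∎

Every constant gain is faithful. A state-dependent gain must have an inverse that is a Jacobian, and in addition each component of the underlying map must be convex. For symmetric gains this is very restrictive.

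**Proposition 3.** *Let $M$ be symmetric, positive definite and faithful on every ball in $\Omega$. If $\lambda\le\lambda'$ are continuity points of $M$ in one such ball, then $M(\lambda')\preceq M(\lambda)$.*

*If moreover $M$ is unchanged when a common constant is added to all prices, then $M$ is constant almost everywhere in $\Omega$.*

*Proof.* On a ball, $W$ is almost everywhere the Jacobian of the map $\Phi$ from Proposition 2. Convolve both with a smooth nonnegative kernel of small support and unit mass. The resulting $\tilde\Phi_k$ are convex, and $\tilde W_{ij}=\partial_j\tilde\Phi_i$ is symmetric. Therefore

$$\partial_k\tilde W_{ij}=\partial_j\tilde W_{ik}=\partial_j\tilde W_{ki}=\partial_j\partial_i\tilde\Phi_k .$$

That is, $\partial_k\tilde W=\nabla^2\tilde\Phi_k\succeq0$. Integrating from $\lambda$ to $\lambda'$ and shrinking the kernel gives $W(\lambda')\succeq W(\lambda)$, which is the first claim.

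Under the invariance assumption, $\sum_k\partial_k\tilde W=0$. Each summand is positive semidefinite, so each vanishes. Thus $W$ is almost everywhere constant on each ball, and hence on the connected set $\Omega$. ∎

Raising a price can therefore never increase a faithful symmetric gain. In particular, such a gain cannot adapt at all if it is computed only from price differences between queues. Propositions 2 and 3 hold for every strongly concave objective.

### B. Newton-type gains

From here on the costs are quadratic. We say that a symmetric positive definite gain is of *Newton type* if it equals a function $\mathcal M(H(\lambda))$ off the walls, and if any two Hessians that occur satisfy

$$H'\preceq H,\ \ H'\ne H\quad\Longrightarrow\quad \mathcal M(H')\not\preceq\mathcal M(H). \tag{5}$$

Condition (5) asks only that removing curvature increase the gain in at least one direction.

**Proposition 4.** *On every network and for any number of flows, every Newton-type gain fails to be faithful on some ball in $\Omega$.*

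*Proof.* Suppose the gain is faithful on every ball in $\Omega$. We first show that each $s_k$ is locally convex on $\Omega$.

Take a point of $\Omega$ that lies on exactly one wall, with normal $\nu$. Let $H_\pm$ be the Hessians on the sides $\pm\nu$. Since $s$ is continuous, the symmetric matrix $H_+-H_-$ vanishes on $\nu^\perp$. Hence $H_+-H_-=c\,\nu\nu^\top$ for some scalar $c$.

Suppose that $c\nu_k<0$ for some $k$. Replacing $\nu$ by $-\nu$ also changes the sign of $c$, so we may assume $\nu_k>0$ and $c<0$. Raising $\lambda_k$ then crosses from the negative to the positive side, and Proposition 3 gives $\mathcal M(H_+)\preceq\mathcal M(H_-)$. This contradicts (5). Thus $c\nu\ge0$.

When a line with direction $z$ crosses the wall, the slope of $s_k$ along it jumps by $c\nu_k|\nu^\top z|\ge0$. So $s_k$ is convex on every segment in $\Omega$ that crosses the walls transversally and one at a time. Such segments are dense, so $s_k$ is convex on every ball in $\Omega$.

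We now use the finiteness of capacity. Let $a^0$ be positive and admissible, and let $a^*=\tau a^0$ be its largest multiple in $\mathcal S$, so that $\tau>1$. Choose $y\ne0$ with $y^\top a^*=\max_{b\in\mathcal S}y^\top b$. Decreasing one entry of $a^*$ slightly keeps it in $\mathcal S$, so $y\ge0$.

The problem of maximizing $f(r)$ over $r\in\mathcal R$ with $Ar=a^*$ is feasible and has only affine constraints. It therefore has Lagrange multipliers [17, Thm. 28.2], which provide a price $\lambda^*$ with $s(\lambda^*)=a^*$. The locally convex function $y^\top s$ thus attains its maximum at a point of the connected open set $\Omega$, and so it is constant there. But by Proposition 1 it also takes the value $y^\top a^0<y^\top a^*$, a contradiction. ∎

**Corollary 1.** *On every network and for every step $\epsilon>0$, ABP has the unstable periodic inputs described in Proposition 2, with mean arbitrarily close to any admissible rate. The same holds for ADD-0 and for the regularized Newton gain $\epsilon(\delta I+H)^{-1}$, $\delta>0$.*

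*Proof.* Let $H'\preceq H$ be distinct. Their block diagonal parts satisfy $D'\preceq D$, and they are distinct because their traces differ. The diagonal blocks of $\bar B$ are identity matrices, so

$$\operatorname{tr}M_0=\operatorname{tr}\bar D^{-1},\qquad \operatorname{tr}M_1=\operatorname{tr}\big(\bar D^{-1}+\bar D^{-2}\big).$$

Both traces, and that of $(\delta I+H)^{-1}$, are strictly larger at $H'$ than at $H$. This gives (5). Propositions 4 and 2 now apply, and positive admissible rates are dense among admissible rates. ∎

The node-level formula in [1] can be read as omitting the term $\bar D^{-2}$ from $M_1$. That gain is also positive definite and has trace $\operatorname{tr}\bar D^{-1}$, so it is covered too. For $\beta=0$ the set $\Omega$ lies in the positive orthant, so projecting the prices onto that orthant does not help.

### C. Independent arrivals

Periodic traffic appears in the experiments of [1], but the analysis there assumes i.i.d. arrivals. The next result holds in that model. It covers every $N$, including the exact Newton gain $M_\infty=H^{-1}$.

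**Proposition 5.** *Consider one flow with destination $o$, on a network whose links come in opposite pairs and have arbitrary capacities. Suppose that $\mathcal G-o$ is connected and that $o$ has at least two neighbors. Let $M=\epsilon M_N$ with $0\le N\le\infty$ and $0<\epsilon\le1$.*

*There are i.i.d. arrivals taking two positive values, both dominated by a single admissible rate, and a nonempty open set of initial prices, for which the prices stay bounded and*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbf 1^\top\big(a(t)-s(t)\big)>0\quad\text{almost surely.}$$

*In particular, the total backlog grows linearly.*

*Proof.* Replacing $\lambda$ by $\lambda+\beta\mathbf 1$, we may assume $\beta=0$.

*Step 1: an operating point on a wall.* Let $L$ be the graph Laplacian with the row and column of $o$ deleted. Then $\gamma=L\mathbf 1$ is the indicator of the neighbors of $o$. Let $i$ be a neighbor with the smallest capacity $c=C_{io}$.

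Define $z$ by $z_i=0$, $z_j=1$ at the other neighbors of $o$, and $(Lz)_j=-1$ at all remaining nodes. This system is solvable because $L\succ0$. Put $\hat\lambda=c\mathbf 1-\eta z$ with $\eta>0$ small. Then link $(i,o)$ is exactly at capacity, every other link has spare capacity, all links into $o$ are active, and

$$s(\hat\lambda)=c\gamma-\eta Lz>0 .$$

Perturb the coordinates other than $i$ slightly so that adjacent nodes have different prices. Every node has a path to $o$ that avoids link $(i,o)$, so $s(\hat\lambda)$ is admissible.

Write $x=\lambda-\hat\lambda$ and $\xi=a-s(\hat\lambda)$. Near $\hat\lambda$ there are two modes. In mode $-$, where $x_i\le0$, the Hessian is $H_-=L$. In mode $+$, where $x_i>0$, it is $H_+=L-e_ie_i^\top$. Both matrices are positive definite with entrywise positive inverses, since $\mathcal G-o$ is connected and $o$ has a second neighbor. With $M_\pm$ the two gains,

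$$s(\lambda)=s(\hat\lambda)+H_\pm x,\qquad x(t+1)=Q_\pm x(t)+M_\pm\xi(t), \tag{6}$$

where $Q_\pm=I-M_\pm H_\pm=(1-\epsilon)I+\epsilon P_\pm^{N+1}$. For $N=\infty$ read $P_\pm^{N+1}=0$.

*Step 2: positivity.* The matrix $\bar B\ge0$ is the same in both modes, while $\bar D_{ii}$ is smaller in mode $+$. Hence

$$0\le Q_-\le Q_+,\qquad 0\le M_-\le M_+,\qquad (M_+-M_-)_{ii}>0 .$$

The vectors $v_\pm=H_\pm^{-1}\mathbf 1>0$ satisfy $Q_\pm v_\pm=v_\pm-M_\pm\mathbf 1<v_\pm$. So the powers of $Q_\pm$ decay geometrically. Moreover, the box $|x|\le\rho v_+$ is invariant under (6) whenever $|\xi|\le\rho\mathbf 1$.

Transposing the identity in (3) gives

$$w:=M_-^{-1}\mathbf 1=\epsilon^{-1}\big(I-(P_-^\top)^{N+1}\big)^{-1}\gamma\ \ge\ \gamma/\epsilon .$$

Thus $u=(M_+-M_-)w$ is nonnegative and nonzero. Multiplying the update in (6) by $w^\top$ yields

$$\mathbf 1^\top\big(a(t)-s(t)\big)=w^\top\big(x(t+1)-x(t)\big)+\ell(t), \tag{7}$$

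where $\ell(t)=0$ in mode $-$ and $\ell(t)=u^\top(H_+x(t)-\xi(t))$ in mode $+$. The first term on the right telescopes. It remains to make the average of $\ell$ positive.

*Step 3: the arrivals.* For a small $\zeta>0$, let

$$\xi^0=-\mathbf 1,\qquad \xi^1=-\mathbf 1+M_-^{-1}(v_-+\zeta e_i).$$

Each slot independently has the *burst* $\xi^1$ with probability $p$, and $\xi^0$ otherwise. Choose $\rho$ so large that $|\xi^0|,|\xi^1|\le\rho\mathbf 1$ and the box contains $x^0=-v_-$ in its interior. Start anywhere in the box.

System (6) is positively homogeneous. We may therefore analyze it at this scale and afterwards multiply $x$ and $\xi$ by a small constant. After scaling, (6) is valid on the whole box, and the two arrival vectors are positive and dominated by one admissible rate.

Without bursts, $y=x-x^0$ is mapped to $Q_-y$ in mode $-$ and to $Q_+y-(v_-)_iM_+e_i$ in mode $+$. In both cases $[y(t+1)]^+\le Q_+[y(t)]^+$. Since $x^0_i<0$, the mode is permanently $-$ after a bounded time. Hence $x(t)\to x^0$, uniformly over initial points in the box.

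A burst maps $x^0$ to $\zeta e_i$. Put $\ell_0=u^\top\mathbf 1/2>0$, and choose $\zeta$ so small that $x=\zeta e_i$ satisfies

$$x_i>0,\qquad u^\top(H_+x+\mathbf 1)>\ell_0,\qquad Q_+x-M_+\mathbf 1<0. \tag{8}$$

By continuity, (8) also holds after a burst from any point of a neighborhood $\mathcal N$ of $x^0$ contained in mode $-$. The negative orthant is invariant in the absence of bursts, because $Q_-x-M_-\mathbf 1<0$ for $x<0$. So an isolated burst from $\mathcal N$ is followed by exactly one slot in mode $+$, and $\ell\ge\ell_0$ in that slot.

*Step 4: counting.* Choose $T_0\ge1$ so that $T_0$ slots without a burst bring the whole box into $\mathcal N$. Let $\ell_1$ bound $|\ell|$. Neither constant depends on $p$.

Consider the window of slots $t-2T_0,\dots,t$, and suppose it contains at most one burst. If no burst falls in $t-T_0,\dots,t-1$, then $x(t)\in\mathcal N$ and $\ell(t)=0$. Otherwise the burst starts from $\mathcal N$. Then $\ell(t)\ge\ell_0$ if it occurs at $t-1$, and $\ell(t)=0$ if it occurs earlier. Consequently

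$$\ell(t)\ \ge\ \ell_0\,\mathbb 1\{\text{the only burst in the window is at }t-1\}-\ell_1\,\mathbb 1\{\text{it has two or more bursts}\}.$$

The right side is a stationary ergodic sequence. Its mean is at least $\ell_0\,p(1-p)^{2T_0}-\ell_1(2T_0+1)^2p^2$, which is positive for small $p$. The ergodic theorem and (7) complete the proof. ∎

A fixed routing would keep every queue in (1) empty under these arrivals. The conclusion also does not depend on how (1) treats transmissions from empty queues, because $\mathbf 1^\top s(t)$ is the total rate scheduled into the destination.

For finite $N$, Proposition 5 extends to every network of two-way links in which some destination $o$ lies on a cycle. Apply it to that flow and to the component of $\mathcal G-o$ meeting the cycle. Give all other queues no arrivals and the price $-\beta$, at which they remain.

## IV. Corrected Accelerated Backpressure

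Update (2) never looks at the queues, so it cannot notice that packets are accumulating. We propose instead to take an approximate Newton step for the equation $\delta\lambda+s(\lambda)=q$, where $\delta>0$:

$$\lambda(t+1)=\lambda(t)+M(t)\big[\,q(t+1)-\delta\lambda(t)-s(t)\,\big]. \tag{9}$$

When the projection in (1) is inactive, the bracket is the ABP input $a(t)-s(t)$ plus the single term $q(t)-\delta\lambda(t)-s(t)$. The idea is related to error feedback [18] and to the combination of queues with learned multipliers in [19]. With $M(t)=M_N$ it needs the same messages as ADD-$N$.

> **Algorithm 1: Corrected ABP at node $i$, in slot $t$**
> 1. Exchange prices with the neighbors and transmit at the rates $r(\lambda(t))$.
> 2. Form the local blocks of $\bar D$ and $\bar B$ from these rates.
> 3. Observe the local queues and set $z_i=q_i(t+1)-\delta\lambda_i(t)-s_i(t)$.
> 4. Compute $(M_Nz)_i$ by $N$ exchanges with the neighbors and add it to $\lambda_i(t)$.

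**Proposition 6.** *Let the $M(t)$ be arbitrary symmetric matrices, possibly depending on the whole past, with $\rho I\preceq\delta M(t)\preceq I$ for some $\rho>0$. Let the arrivals be bounded. Suppose there are $b\in\mathcal S$, $\eta>0$ and $T_0$ such that, given the past, the expected average arrival over the next $T_0$ slots is always at most $b-\eta\mathbf 1$. Then under (1) and (9),*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\mathbf 1^\top q(t)<\infty .$$

*Proof.* Put $e(t)=q(t)-\delta\lambda(t)$. By (9),

$$e(t+1)=\big(I-\delta M(t)\big)\big(e(t)+q(t+1)-q(t)\big)+\delta M(t)s(t).$$

Here $\|I-\delta M(t)\|\le1-\rho$ and $\|\delta M(t)\|\le 1$. The queue increments and $s(t)$ are bounded, so $e(t)$ is bounded.

The rest is the usual argument for backpressure with a bounded bias [20]. Optimality of $r(\lambda)$ gives $\lambda^\top(s(\lambda)-b)\ge\min_{\mathcal R}f-\max_{\mathcal R}f$. Since $q=\delta\lambda+e$, the quantity $q(t)^\top(s(t)-b)$ is bounded below. Squaring (1) then gives, for a constant $c_1$,

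$$\|q(t+1)\|^2\le\|q(t)\|^2+2q(t)^\top(a(t)-b)+c_1 .$$

Sum over $T_0$ slots, during which $q$ moves a bounded distance, and take expectations. For a constant $c_2$,

$$\mathbb E\|q(t+T_0)\|^2-\mathbb E\|q(t)\|^2\le c_2-2\eta T_0\,\mathbb E\,\mathbf 1^\top q(t).$$

Summing over $t$ proves the claim. ∎

By (3), Algorithm 1 is throughput optimal for every finite $N$ and every $0<\delta\le1/(N+1)$. The hypothesis on the arrivals includes all bounded i.i.d. and periodic inputs with admissible mean, and hence those of Section III.

The correction also acts as a momentum term, in the manner of [15], [16]. We next show that this gives a square-root speedup on top of the ADD-$N$ preconditioning.

**Proposition 7.** *Let $N$ be odd and let the arrivals be a constant $a$. Suppose $s(\lambda^*)=a$ at a point $\lambda^*$ off the walls where $H\succ0$. Let $\theta$ be the smallest eigenvalue of $M_NH$ at this point.*

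*Update (2) with gain $\epsilon M_N$, $\epsilon\le1$, has local convergence factor $1-\epsilon\theta$. Take $\delta=\sqrt\theta/(4(N+1))$ and assume $q^*=\delta\lambda^*+a>0$. Then Algorithm 1 converges locally to $(\lambda^*,q^*)$ with factor at most*

$$1-\frac{\sqrt\theta}{8(d+1)} .$$

*Proof.* By (3) the eigenvalues of $M_NH$ are $1-\omega^{N+1}\in[\theta,1]$. This gives the first claim.

For $\omega\ge0$ we have $g(\omega)\big(1-\omega+\frac1{N+1}\big)=1-\omega^{N+1}+\frac{g(\omega)}{N+1}\ge1$. For $\omega<0$ we have $1/g(\omega)\le(d+1)/2$. In both cases $1/g(\omega)\le(d+1)(1-\omega)+\frac1{N+1}$. Since $\bar D\preceq(d+1)I$, the matrix $W=M_N^{-1}$ satisfies

$$\tfrac1{N+1}I\preceq W\preceq(d+1)\big(H+\tfrac1{N+1}I\big). \tag{10}$$

Near the fixed point the system is linear. Let $z$ be an eigenvalue, and let $(x,y)$ be the price and queue parts of an eigenvector. Then

$$(z-1)y=-Hx,\qquad (z-1)Wx=zy-(\delta I+H)x .$$

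These equations force $x\ne0$. Eliminate $y$ and multiply by $x^*$. This shows that $\zeta=1-z$ solves

$$\zeta^2-(\alpha+2\varphi)\zeta+\varphi=0,\qquad \alpha=\frac{\delta\,x^*x}{x^*Wx},\quad \varphi=\frac{x^*Hx}{x^*Wx}\in[\theta,1].$$

Put $\sigma=\delta(N+1)=\sqrt\theta/4$. By (10), $\alpha\le\sigma$ and $\alpha+\varphi\ge\sigma/(d+1)$.

If the roots are not real, then $|z|^2=1-\alpha-\varphi\le1-\sigma/(d+1)$, which gives the stated bound.

If they are real, both are positive, and the smaller is at least $\varphi/(\alpha+2\varphi)\ge4\sqrt\theta/9$. At $\zeta=7/4$ the quadratic is at least $1/8$, and its vertex is at most $9/8$. So the larger root is below $7/4$. Hence $-3/4<z\le1-4\sqrt\theta/9$, and the bound holds again. ∎

On a line of $n$ nodes with no saturated links and $N\le n^2$, $\theta$ is of order $N/n^2$. The local time constant thus falls from order $n^2/N$ to $O(n/\sqrt N)$. This tuning of $\delta$ requires an estimate of $\theta$, but throughput optimality does not.

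## V. Loss of Throughput on a Single Link

A single link shows that the loss can be large. Let it have capacity $C$ and take $\beta=0$, so that $s(\lambda)=\min(\lambda^+,C)$. The ADD-$N$ gain is $m=\epsilon(1-2^{-N-1})$ for $0<\lambda\le C$. For $\lambda>C$ it is $\kappa m$, where

$$\kappa=\frac{N+1}{1-2^{-N-1}} .$$

**Proposition 8.** *Let $\epsilon(N+1)<1$ and $\lambda(0)>0$. In each slot, independently, let $b$ packets arrive with probability $p$ and none otherwise, where $pb<C$. Then $\sup_t\mathbb E\lambda(t)<\infty$. Almost surely, the long-run fraction of packets delivered is at most*

$$\frac{C}{C+(\kappa-1)(C-pb)}+\frac{C(1+1/m)}{b}.$$

*Proof.* The price stays positive because $\kappa m<1$. Its increments are bounded and have negative mean above $C$. It therefore has a uniformly bounded exponential moment [21], and $\lambda(T)=o(T)$ almost surely. In every slot,

$$a(t)-s(t)=\frac{\lambda(t+1)-\lambda(t)}{m}+(\kappa-1)\,\mathbb 1\{\lambda(t)>C\}\,\big(C-a(t)\big).$$

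Let $Y=\sum_{t<T}s(t)$, and let $Z$ count the slots $t<T$ with $\lambda(t)>C$. Since $a(t)$ is independent of the past, the strong law for martingales gives

$$pbT-Y=(\kappa-1)(C-pb)Z+o(T).$$

Between two consecutive bursts, the service in slots with $\lambda\le C$ telescopes to at most $C/m$. A burst slot adds at most $C$. Hence

$$Y\le CZ+pC(1+1/m)T+o(T).$$

Eliminating $Z$ gives the bound. ∎

Let $b\to\infty$ while the load $pb$ tends to zero. The bound then tends to $1/\kappa$. On an almost idle link, ABP delivers at most about $3/8$ of the traffic, although its price is stable. The limiting bound tends to zero as $N$ grows. The reason is that a burst raises the price with the small gain, while service lowers it with the large gain. The price returns to rest before the packets have left.

## VI. Conclusion

Bounded prices imply bounded queues exactly when the rows of the inverse gain are subgradients of convex functions. With quadratic costs, finite capacity makes this impossible for every Newton-type gain, and ADD-$N$ fails even under i.i.d. arrivals. Feeding the queue back into the Newton step restores throughput optimality and accelerates local convergence. We have not determined whether every Newton-type gain fails under i.i.d. arrivals, or whether the accelerated rate of Proposition 7 holds globally.
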